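# Can a "Data Monkey" Do Better? Worst-Case Limits of Fixed-Length Extrapolation from Partial Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

An analyst must turn the true marginal distributions of overlapping sets of variables into one joint distribution. Spiegler (2017) connected one procedure for this task to perfect directed acyclic graphs (DAGs). I study a class of deterministic procedures of fixed length that treat the variables' values as unlabeled categories. Their steps may use arbitrary formulas and arbitrary summary statistics. A procedure is judged by its total-variation error on each set of variables, in the worst case over all finite sets of values and all full-support distributions. I show that for every database, every such procedure is weakly dominated, on all sets of variables at once, by a fixed mixture of perfect-DAG factorizations. This determines exactly which error bounds can be guaranteed. In particular, if $m$ datasets have no running-intersection ordering, every procedure in the class has worst-case error at least $1/m$ on one of its own input datasets.

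## 1 Introduction

An analyst who is handed several partially overlapping datasets is usually expected to return a single file. Its users will read probabilities off that file without asking how it was assembled. Spiegler (2017) calls such an analyst a "data monkey", and models him as following a specific routine of iterated imputation. When the datasets are ordered with a running intersection, the routine factorizes the true distribution according to a *perfect* DAG. No imperfect DAG can be obtained from the routine.

It is natural to ask how much of this depends on the routine. The analyst could reweight his file, revisit old datasets, borrow information from similar categories, or feed everything into a neural network. Moreover, his datasets come from one population, so a file that agrees with all of them always exists. Perfect DAGs might therefore be a symptom of poor technique, which a better routine would cure.

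This paper shows that, in terms of worst-case guarantees, there is no better routine. Two restrictions are maintained. The routine has a fixed length, and it ignores the meaning of the variables' values. Subject to these restrictions, whatever accuracy the analyst can promise for arbitrarily large sets of values can also be delivered by averaging over perfect DAGs.

### 1.1 A "Retail" Example

A retail chain wants a file of transactions, each consisting of a customer $x_1$, a product $x_2$ and a store $x_3$. Its analyst has three datasets. The first links customers to products, the second links products to stores, and the third links customers to stores. Each reveals the corresponding marginal of the true distribution $p$.

The analyst could discard the third dataset and report $p(x_1)p(x_2\mid x_1)p(x_3\mid x_2)$, as if he believed in the causal chain $1\to2\to3$. This report gets the first two datasets right, but it may be badly wrong about the third. Alternatively, he could split his file into three equal blocks and discard a different dataset in each. He can then promise that no event covered by a dataset has its probability misreported by more than $1/3$.

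This looks wasteful, since every row of the file ignores one of the datasets. Yet the bound cannot be improved. For every procedure in the class I study, the worst-case errors on the three datasets add up to at least one. This includes a million rounds of reweighting. A procedure that always gets two datasets right must sometimes assign probability close to zero to an event that the third dataset shows to be almost certain.

For some intuition, draw a large equilateral triangle and tile it with small ones. Label the grid points as customers, products and stores, so that every tile has one corner of each kind. Let the true transactions be the upward-pointing tiles, all equally likely. The datasets list the tiles' sides. Every downward-pointing tile is then a phantom transaction, whose three pairs all appear in the data.

The data do identify the truth. A side on the boundary belongs to just one tile, which must be real. That tile accounts for the full frequency of its other sides, so its neighbors are phantoms, and so on inward. Far from the boundary, however, real and phantom tiles have identical surroundings. A procedure of fixed length cannot carry the boundary's information that far.

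This picture only suggests why some error is unavoidable. The proof has to make the error as large as claimed, for every database and for all sets of variables at once.

### 1.2 Preview of the Model and the Results

Section 2 defines a *spreadsheet procedure* as a finite sequence of tables. Each table is obtained from earlier ones by applying a formula cell by cell, or by summarizing along an index. Section 3 gives examples.

Section 4 contains the main results. Call a perfect DAG *admissible* if each of its cliques lies within a dataset. A lottery over admissible DAGs defines a procedure. Its error on a set of variables is at most the probability that the set is not a clique. Theorem 1 shows that, for any bound on complexity, there is a single distribution at which no procedure does appreciably better than some such lottery promises. Theorem 2 concludes that these lotteries generate all attainable worst-case guarantees.

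The lottery is read off the procedure's own output. At the distribution I construct, every row of the analyst's file determines a perfect DAG. Roughly, it links the pairs of entries in that row that are plausible together. I show that almost all rows determine admissible DAGs.

The characterization yields sharp constants. For example, suppose that the analyst has every $k$-variable marginal of $n$ variables. The smallest error he can guarantee on all of them is exactly $1-(n-k+1)/\binom nk$.

## 2 Datasets and Procedures

Let $N=\{1,\dots,n\}$ be a set of variables, $n\ge2$. A *database* $\mathcal S$ is a collection of $m\geq 2$ subsets of $N$, called *datasets*. They cover $N$, and none contains another. A set of variables is *recorded* if it is contained in a dataset. Thus every unrecorded set has at least two elements. Following Spiegler (2017), $\mathcal S$ satisfies *RIP\** if it can be ordered so that the intersection of each later dataset with the union of its predecessors lies within one predecessor.

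An *environment* consists of finite nonempty sets of values $X_1,\dots,X_n$, taken to be disjoint, and a full-support distribution $p$ on $X=X_1\times\dots\times X_n$. For $A\subseteq N$, write $X_A=\prod_{i\in A}X_i$, and let $p^A$ be the marginal on $X_A$. The analyst learns $p^S$ for every $S\in\mathcal S$. The database is fixed throughout, while the environment varies.

### 2.1 Spreadsheet Procedures

A *table* has finitely many indices. Each index ranges over the values of a specified variable, and several indices may refer to the same variable. The entries are real numbers. The *initial tables* are the datasets $p^S$ and the identity tables $\mathbf 1[x_i=x_i']$. A new table $h$, with index list $v$, can be formed in two ways.

- **Formula.** Set $h(v)=\varphi(h_1(v_{I_1}),\dots,h_\ell(v_{I_\ell}))$. Here $h_1,\dots,h_\ell$ are earlier tables, each $v_{I_a}$ is a list of indices taken from $v$, and $\varphi:\mathbb R^\ell\to\mathbb R$ is any function.
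- **Summary.** Set $h(v)=\psi(\{\!\{h'(v,u):u\in X_i\}\!\})$. Here $h'$ is an earlier table, and $\psi$ is any real function of finite multisets, such as the sum, maximum or median.

**Definition 1** *A **procedure** $f$ is a fixed finite sequence of such steps whose last table is, in every environment, a probability distribution $f(p)$ on $X$.*

The functions $\varphi$ and $\psi$ need not be continuous or computable.

Initial tables have *depth* zero. A formula inherits the largest depth of its inputs, and a summary adds one. A table or procedure has *complexity at most $T$* if every table involved in producing it has depth at most $T$ and at most $T$ indices.

**Definition 2** *The **worst-case error** of $f$ on a nonempty set $U\subseteq N$ is*
$$e_U(f)=\sup_{(X,p)}\ \max_{D\subseteq X_U}\ \big|f(p)^U(D)-p^U(D)\big|.$$

Equivalently, $e_U(f)$ is the tightest bound on the mistake of a user who relies on the file to evaluate a $[0,1]$-valued payoff that depends on $x_U$. Different users care about different sets $U$, so I keep track of the entire profile of errors.

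### 2.2 DAG Representations

Let $R$ be a DAG on $N$, and let $R(i)$ be the set of parents of $i$. The associated representation is
$$p_R(x)=\prod_{i\in N}p(x_i\mid x_{R(i)}).$$
A *clique* is a set of pairwise linked nodes. The DAG is *perfect* if every $R(i)$ is a clique. An undirected graph is *chordal* if it has no chordless cycle of length four or more.

I use three standard facts (Lauritzen (1996); Spiegler (2017, Section 4)):

- A graph is the skeleton of a perfect DAG if and only if it is chordal.
- $\mathcal S$ is the set of maximal cliques of a perfect DAG if and only if it satisfies RIP\*.
- If $R$ is perfect, then $p_R$ and $p$ have the same marginal on every clique of $R$.

**Definition 3** *A DAG is **admissible** if it is perfect and all its cliques are recorded. For a lottery $\lambda$ over admissible DAGs, the **neglect probability** of $U$ is*
$$\nu_\lambda(U)=\lambda\{R: U\text{ is not a clique of }R\}.$$

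## 3 Examples

*Example 3.1: Mixed DAG representations*

Given a lottery $\lambda$ over admissible DAGs, let $f_\lambda(p)=\sum_R\lambda(R)p_R$. This is a mixed DAG representation in the sense of Spiegler (2016). Each factor of $p_R$ is a ratio of marginals of a dataset, so $f_\lambda$ is a procedure. Components of total weight at least $1-\nu_\lambda(U)$ have the correct marginal on $U$. Therefore,
$$e_U(f_\lambda)\le\nu_\lambda(U).\tag{1}$$

*Example 3.2: Imputation and raking*

Spiegler's iterative extrapolation procedure is built from marginals, ratios, products and weighted averages. It is a procedure for any order of the datasets and any weights. The same holds for any fixed number of rounds of raking (iterative proportional fitting), where a round replaces $q(x)$ with $q(x)p^S(x_S)/q^S(x_S)$. The choice of $S$ in each round may depend on the data. For instance, the analyst may pick the dataset that his current file fits worst.

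*Example 3.3: "Similar customers"*

The retail analyst may compute a similarity score $\sum_{x_2}p(x_2\mid x_1)p(x_2\mid x_1')$, and fill in a customer's record from the records of similar customers. This uses two indices for one variable, which Definition 1 allows. It also allows fixed-depth neural networks that are built from cellwise functions and pooling over indices.

*Comment: What is excluded*

A procedure cannot iterate until convergence, or call a solver whose running time grows with the number of values. It cannot consult names, numerical meanings or random tags attached to the values. Spiegler's procedure obeys both restrictions.

## 4 General Analysis

Our task is to prove a converse to (1). The hard environment is built in two stages. I first construct an abstract model of partial information in which finite reasoning fails. I then realize it as a distribution over the values of $n$ variables.

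*Information systems*

A *system over $W\subseteq N$* has three components:

- a finite set of states $B$, carrying the uniform probability;
- a positive function $d$ on $B$ with mean one, interpreted as the true density;
- a partition $\pi_A$ of $B$ for every $A\subseteq W$, such that $\pi_\emptyset=\{B\}$ and $\pi_{A'}$ refines $\pi_A$ whenever $A\subseteq A'$.

Let $E_A$ denote averaging over the cells of $\pi_A$. Write $E=E_\emptyset$, $E_i=E_{\{i\}}$ and $\pi_i=\pi_{\{i\}}$.

Given a collection $\mathcal D$ of subsets of $W$, define algebras of real functions on $B$, all containing the constants. The algebra $\mathcal A_0$ is generated by the functions $E_Sd$, $S\in\mathcal D$. The algebra $\mathcal A_{t+1}$ is generated by $\mathcal A_t$ and the functions $E_Ah$, for $h\in\mathcal A_t$ and $A\subseteq W$. Thus $\mathcal A_t$ contains whatever can be computed from the data with $t$ rounds of averaging.

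**Lemma 1** *Let $|W|\ge2$ and $r\ge0$, and let $\mathcal D$ consist of all proper subsets of $W$. There is a system over $W$ with two states $b^+,b^-$ such that:*

*(i) $d(b^+)-d(b^-)=1$;*

*(ii) $h(b^+)=h(b^-)$ for every $h\in\mathcal A_r$;*

*(iii) every function on $B$ can be written as $\sum_{i\in W}u_i$, where $u_i$ is $\pi_i$-measurable.*

The proof is in Appendix I. By (iii), the single-variable marginals already identify $d$. By (i) and (ii), $r$ rounds of averaging cannot recover it, even from all the proper marginals. The next lemma turns this small failure into a nearly complete one.

**Lemma 2** *Let $\mathcal D=\mathcal S$. For every $r\geq0$, $M\geq1$ and $\delta>0$, there is a system over $N$ with the following property. Suppose $W$ is unrecorded and $g\in\mathcal A_r$ satisfies $g\ge0$, $Eg\le1$ and $E_ig\le M\,E_id$ for all $i\in W$. Then $Eg\le\delta$.*

**Proof.** For every unrecorded $W$, take $k$ copies of the system from Lemma 1, and form the product of all these systems. The density $d$ is the product of the densities. The partition $\pi_A$ is the product partition that uses $\pi_{A\cap W}$ in each factor associated with $W$.

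Let $\mathcal B_t$ be the span of all products of functions, one from each factor's own algebra $\mathcal A_t$. This is an algebra. Since $S\cap W\ne W$ for every dataset $S$ and unrecorded $W$, we have $E_Sd\in\mathcal B_0$. Since $E_A$ acts factor by factor, it maps $\mathcal B_t$ into $\mathcal B_{t+1}$. By induction, the product system satisfies $\mathcal A_t\subseteq\mathcal B_t$. By Lemma 1(ii), $g$ is therefore unchanged when $b^+$ and $b^-$ are interchanged in any single factor.

Fix $W$. In its system from Lemma 1, write
$$u=\mathbf 1_{b^+}-\mathbf 1_{b^-}=\sum_{i\in W}u_i,\qquad \theta_i=E[u_id],\qquad \theta=\sum_{i\in W}\theta_i=E[ud]>0.$$
On the product, let $\bar u$ and $\bar u_i$ be the averages of $u$ and $u_i$ over the $k$ factors associated with $W$.

The interchange in one factor reverses the sign of $u$ in that factor and preserves $g$. Hence the cross terms in $E[g\bar u^2]$ vanish, and $E[g\bar u^2]\le1/k$.

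Under $d$, the factors are independent. Hence $E[d(\bar u_i-\theta_i)^2]\le C/k$, where $C$ does not depend on $k$. Because $\bar u_i$ is $\pi_i$-measurable, the hypothesis on $g$ gives $E[g(\bar u_i-\theta_i)^2]\le MC/k$.

Finally, $\theta=\bar u-\sum_{i\in W}(\bar u_i-\theta_i)$ at every state. By the Cauchy–Schwarz inequality,
$$\theta^2\,Eg\le (n+1)\,\frac{1+nMC}{k}.$$
There are finitely many sets $W$, so a large enough $k$ serves all of them. ∎

*From systems to environments*

A procedure can do more than average over cells. It can compare several values of one variable, and it can combine values that never occur together. The next two lemmas realize a system in a way that makes these abilities useless.

Consider a graph $H$ on $X_1\cup\dots\cup X_n$ in which values of the same variable are never adjacent. An *$A$-clique* is a tuple $x_A\in X_A$ whose entries are pairwise adjacent. There is exactly one $\emptyset$-clique.

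**Lemma 3** *Take a system over $N$ and an integer $L\ge4$. There exist a finite set $\Omega$, a map $\beta:\Omega\to B$ with fibers of equal size, and partitions $X_1,\dots,X_n$ of $\Omega$ with the following properties. Regard the cells of $X_i$ as the values of variable $i$, and let $H$ join values of different variables when they intersect. Then:*

*(i) $H$ has no chordless cycle of length between $4$ and $L$.*

*(ii) For every nonempty $A$ and every $A$-clique $\sigma$, the entries of $\sigma$ have a nonempty intersection $\Omega_\sigma$, whose size $c_A$ depends only on $A$.*

*(iii) $\beta$ maps $\Omega_\sigma$ onto a cell $[\sigma]$ of $\pi_A$, with fibers of equal size.*

The proof, in Appendix II, uses a theorem of Otto (2012). Note that for each $A$, the sets $\Omega_\sigma$ partition $\Omega$. In particular, every cell of $\pi_A$ equals $[\sigma]$ for some $A$-clique $\sigma$.

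Any function $g\ge0$ on $B$ defines a measure on $\Omega$, which gives $\omega$ the mass $g(\beta(\omega))/|\Omega|$. Its total mass is $Eg$. For an $A$-clique $\sigma$, the mass of $\Omega_\sigma$ is
$$\frac{c_A}{|\Omega|}\,(E_Ag)([\sigma]).\tag{2}$$
Draw $\omega$ from the measure defined by $d$, and let $\bar p$ be the distribution of the $n$ values that contain $\omega$. Then $\bar p^A$ is given by (2), with $g=d$, on $A$-cliques, and it vanishes elsewhere. For $\eta\in(0,1)$, the *realized environment* is
$$p=(1-\eta)\bar p+\eta\cdot\text{(uniform distribution on }X).\tag{3}$$

A *weight of order $t$* on $A$-cliques is a function $\sigma\mapsto h([\sigma])$, where $h\in\mathcal A_t$ is $\pi_A$-measurable and $\mathcal D=\mathcal S$. Weights on the $\emptyset$-clique are constants.

**Lemma 4** *For every $T\ge n$ there are $r$ and $L_0$, depending only on $n$ and $T$, for which the following holds in every realized environment with $L\ge L_0$. If a table has complexity at most $T$ and is indexed by $x_A$, then its restriction to $A$-cliques is a weight of order $r$.*

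The proof is in Appendix III. It matters that $r$ and $L_0$ do not depend on the system, on $\eta$, or on the functions $\varphi$ and $\psi$.

### 4.1 The Main Results

**Theorem 1** *For every database, every $T$ and every $\varepsilon\in(0,1)$, there is an environment $(X,p)$ with the following property. For every procedure $f$ of complexity at most $T$, there exist a lottery $\lambda$ over admissible DAGs and events $D_U\subseteq X_U$ such that, for all nonempty $U\subseteq N$,*
$$p^U(D_U)\ge1-\varepsilon\qquad\text{and}\qquad f(p)^U(D_U)\le1-\nu_\lambda(U)+\varepsilon.$$

**Proof.** We may assume $T\ge n$. Take $r$ and $L_0$ from Lemma 4, applied to complexity $T+n$. Set
$$M=2n/\varepsilon,\qquad\delta=\varepsilon/2^n,\qquad\eta=\varepsilon/2,\qquad L=\max\{L_0,n,4\}.$$
Take the system from Lemma 2 and realize it as in (3). Fix $f$ and write $q=f(p)$.

Call a value $v\in X_i$ *inflated* if $q^{\{i\}}(v)>M\bar p^{\{i\}}(v)$. The inflated values of each variable have total $\bar p$-probability at most $1/M$.

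*Step 1: The file contains few uninflated cliques on unrecorded sets.* For an unrecorded $W$, define
$$\mu_W(x_W)=q^W(x_W)\cdot\mathbf 1[\text{no entry of }x_W\text{ is inflated}].$$
Any marginal of $q$ takes at most $n$ further summaries. The table $\bar p^{\{i\}}$ is an affine function of a marginal of a dataset. Thus $\mu_W$ has complexity at most $T+n$. By Lemma 4, there is a $\pi_W$-measurable $g\in\mathcal A_r$ such that
$$\mu_W(\sigma)=\frac{c_W}{|\Omega|}\,g([\sigma])\quad\text{for every $W$-clique }\sigma.$$

It follows that $g\ge0$, and that the measure defined by $g$ gives $\Omega_\sigma$ the mass $\mu_W(\sigma)$. Hence $Eg=\sum_\sigma\mu_W(\sigma)\le1$.

For $i\in W$, this measure gives a value $v\in X_i$ the mass $\sum_{\sigma\ni v}\mu_W(\sigma)$. The sum is zero if $v$ is inflated. Otherwise, it is at most $q^{\{i\}}(v)\le M\bar p^{\{i\}}(v)$. By (2), $E_ig\le M\,E_id$. Lemma 2 now gives
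$$\sum_{W\text{-cliques }\sigma}\mu_W(\sigma)\le\delta.\tag{4}$$

*Step 2: Every row determines a DAG.* For $x\in X$, let $G(x)$ be the graph on $N$ that joins $i$ and $j$ when $x_i$ and $x_j$ are adjacent in $H$ and neither is inflated. Apart from isolated nodes, this is a copy of an induced subgraph of $H$ with at most $n\le L$ vertices. By Lemma 3(i), it is chordal.

Call $x$ *exceptional* if $G(x)$ has an unrecorded clique $W$. Since $|W|\ge2$, the tuple $x_W$ is then a $W$-clique with no inflated entry. By (4), the exceptional rows have $q$-probability at most $2^n\delta=\varepsilon$.

If $x$ is not exceptional, let $R_x$ be a perfect DAG with skeleton $G(x)$. Otherwise, let $R_x$ be the DAG with no links. In both cases $R_x$ is admissible. Let $\lambda$ be the distribution of $R_x$ when $x$ is drawn from $q$.

*Step 3: The events.* Let $D_U$ be the set of $U$-cliques with no inflated entry. Since $\bar p^U$ is supported on cliques,
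$$p^U(D_U)\ge1-\eta-n/M=1-\varepsilon.$$
If $x_U\in D_U$ and $x$ is not exceptional, then $U$ is a clique of $R_x$. Therefore $q^U(D_U)\le1-\nu_\lambda(U)+\varepsilon$. ∎

The characterization of attainable guarantees follows.

**Theorem 2** *For every database and every procedure $f$, there is a lottery $\lambda$ over admissible DAGs such that*
$$e_U(f)\ \ge\ \nu_\lambda(U)\ \ge\ e_U(f_\lambda)\qquad\text{for all nonempty }U\subseteq N.$$
*Consequently, a profile of error bounds $(\bar e_U)$ is met by some procedure if and only if some lottery $\lambda$ satisfies $\nu_\lambda(U)\le\bar e_U$ for all $U$.*

**Proof.** For every $\varepsilon\in(0,1)$, Theorem 1 provides a lottery $\lambda_\varepsilon$ with $e_U(f)\ge\nu_{\lambda_\varepsilon}(U)-2\varepsilon$ for all $U$. The set of lotteries is compact, so we may take a limit point $\lambda$ as $\varepsilon\to0$. This gives the first inequality. The second is (1). ∎

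Thus, if the analyst minimizes any objective that is nondecreasing in his users' worst-case errors, he loses nothing by confining himself to mixed perfect-DAG representations. The mixing weights need not depend on the data.

### 4.2 Which Statistics can be Preserved?

Say that $f$ *preserves* $U$ if $e_U(f)=0$.

**Corollary 1** *Let $\mathcal U$ be a nonempty collection of nonempty sets of variables. The following are equivalent:*

*(i) Some procedure preserves every $U\in\mathcal U$.*

*(ii) Some procedure satisfies $\sum_{U\in\mathcal U}e_U(f)<1$.*

*(iii) Some admissible DAG has every $U\in\mathcal U$ as a clique.*

*For $\mathcal U=\mathcal S$, these conditions hold if and only if $\mathcal S$ satisfies RIP\*.*

**Proof.** Condition (iii) implies (i) by (1), and (i) implies (ii). If (iii) fails, then $\sum_{U\in\mathcal U}\nu_\lambda(U)\ge1$ for every $\lambda$, so (ii) fails by Theorem 2. Finally, no dataset contains another. Hence a perfect DAG is admissible and has every dataset as a clique exactly when $\mathcal S$ is its set of maximal cliques. ∎

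There is thus no middle ground. Either a collection of statistics is reproduced exactly by one perfect DAG, or every procedure's worst-case errors on it add up to at least one.

*Pairwise databases*

**Corollary 2** *Suppose every dataset has two variables. Error bounds $\bar e_S\in[0,1]$, $S\in\mathcal S$, are met by some procedure if and only if*
$$\sum_{S\in\mathcal S,\ S\subseteq A}(1-\bar e_S)\le|A|-1\quad\text{for every nonempty }A\subseteq N.$$

**Proof.** A chordal graph without triangles is a forest. So the admissible skeletons are the forests whose edges belong to $\mathcal S$. By Edmonds (1971), the convex hull of their incidence vectors consists of the vectors $z\ge0$ with $\sum_{S\subseteq A}z_S\le|A|-1$ for all nonempty $A$. This set is closed under lowering coordinates toward zero. Apply Theorem 2. ∎

The retail example is the case of a triangle.

*Complete databases*

**Corollary 3** *Suppose $\mathcal S$ consists of all sets of $k$ variables, where $2\le k<n$. Then*
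$$\min_f\ \max_{S\in\mathcal S}\ e_S(f)=1-\frac{n-k+1}{\binom nk}.$$
*Moreover, some procedure preserves all edges of a given graph on $N$ if and only if that graph has treewidth at most $k-1$.*

**Proof.** Order the nodes of an admissible DAG so that parents precede children. No node has more than $k-1$ parents. A clique of size $k$ therefore consists of its last node and all that node's parents. The first $k-1$ nodes cannot play this role, so there are at most $n-k+1$ such cliques. Averaging over $S$ in Theorem 2 gives the lower bound.

For the upper bound, order the variables uniformly at random, and let each depend on its $k-1$ immediate predecessors (or on all of them, if there are fewer). This DAG is admissible and has $n-k+1$ cliques of size $k$. By symmetry, each dataset is a clique with probability $(n-k+1)/\binom nk$.

The last claim follows from Corollary 1. A graph has treewidth at most $k-1$ exactly when it is contained in a chordal graph whose cliques have at most $k$ nodes. ∎

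The optimal procedure here is a fixed-lag causal model, one of the subjective models discussed by Spiegler (2017), applied to a random chronology. For $k=2$, the best guarantee is $1-2/n$. An analyst who knows every pairwise distribution of many variables can promise almost nothing about the typical pair in his own report.

## 5 Relation to Maximal Entropy

The maximal-entropy extension of the datasets agrees with all of them. Under RIP\*, it is a perfect-DAG representation (see Spiegler (2017, Section 5)), and hence the output of a procedure. Otherwise, no procedure approximates it uniformly. The same is true of every other way of selecting an extension.

**Corollary 4** *Suppose $\mathcal S$ violates RIP\*. For every procedure $f$ and every $\varepsilon>0$, there is an environment in which $f(p)$ is at total-variation distance at least $1/m-\varepsilon$ from every distribution that agrees with the datasets.*

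**Proof.** By Corollary 1, $e_S(f)\ge1/m$ for some $S\in\mathcal S$. Taking marginals does not increase total-variation distance. ∎

In any fixed environment, cyclic raking from the uniform distribution converges to the maximal-entropy extension (Csiszár (1975)). The restriction to a fixed length is therefore essential. Without RIP\*, the number of rounds needed to bring all dataset errors below a given level smaller than $1/m$ is unbounded across environments. Corollary 4 says that no redesign of the individual rounds, within Definition 1, changes this.

## 6 Related Literature

The starting point is Spiegler (2017), who characterizes when one procedure yields a DAG representation. Here the procedure ranges over a large class, its output need not resemble any DAG representation, and the database is arbitrary.

The running intersection property has two classical roles. First, it characterizes when marginals that agree on their overlaps must have a joint extension (Vorob'ev (1962)). That obstruction is absent here, since $p$ itself is an extension. Second, it governs explicit estimation. Among undirected graphical models, the decomposable ones are those with rational maximum-likelihood estimates (Geiger, Meek and Sturmfels (2006)). Coons, Langer and Ruddy (2022) give a generalized running intersection condition under which raking terminates in one cycle. These results concern the exact computation of one particular extension. Corollary 4 rules out uniformly approximating any extension, even with non-rational formulas.

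Condition (iii) of Corollary 1 is known in database theory as the existence of a *tree projection* (Goodman and Shmueli (1984)). The closest result I know of is due to Greco and Scarcello (2012). They show that tree projections characterize when enforcing local consistency among relations answers a query correctly. Their question concerns which tuples are possible, under one family of algorithms. A procedure in my sense can answer that question for any database, because it can scan all of $X$. What it cannot do is give the tuples the right frequencies. I know of no earlier counterpart to the exact trade-off in Theorem 2.

Several tools are borrowed.

- Definition 1 is a version of the aggregate query languages of Hella et al. (2001), and of the tensor languages that Geerts and Reutter (2022) use to study neural networks.
- The idea that a bounded number of local steps cannot approximate packing problems is familiar from Kuhn, Moscibroda and Wattenhofer (2016). Lemma 2 is a statement of this kind, with a different construction.
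- Lemma 1 hides information beyond a given order of reasoning, in the spirit of Rubinstein (1989).
- Lemma 3 adapts the covering constructions of Otto (2012) and Canavoi and Otto (2021), while keeping track of frequencies.
- The strategy of neutralizing a rich language by passing to a locally acyclic cover comes from the same works, as does the use of short chordless paths. Lemma 4 carries it out for arbitrary summaries, using standard identities between graph counts (Lovász (2012)).

## 7 Conclusion

A file that factorizes according to a perfect DAG appears to embody a simplistic causal theory. Spiegler (2017) showed that it can arise from mechanical imputation, with no theory behind it. This paper adds that an analyst who must commit to a fixed-length, meaning-blind routine, and who cares about worst-case accuracy, can do no better than to mix such files.

The result is a worst-case one, and the sets of values in Theorem 1 are extremely large. The hard distribution also contains many exact ties. For a procedure that is continuous in $p$, the inequalities persist on an open set of distributions, with a slightly larger $\varepsilon$. I make no claim about typical distributions or about variables with few values. How fast a procedure's length must grow with the number of values, if it is to beat the perfect-DAG benchmark, remains open.

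## Appendix I: Proof of Lemma 1

Let $w=|W|$. A *sheet* is a finite set of rows. Each row assigns a symbol to every variable in $W$, and different variables use different symbols. The *$A$-part* of a row is its restriction to $A$. The partition $\pi_A$ groups rows with the same $A$-part.

Take two sheets with no symbols in common, and an $A$-part of each, where $\emptyset\ne A\subsetneq W$. To *glue* the sheets is to identify these two parts, symbol by symbol, and take the union. Distinct rows remain distinct, because $A\neq W$.

*Construction.* The sheet $B_0$ has two rows with no common symbol. For $j=1,\dots,w-1$, build $B_j$ from copies of $B_{j-1}$ as follows.

Start with one copy, of generation $0$. Then, for $a=0,\dots,r$, consider every copy of generation $a$, every $A$ with $|A|=w-j$, and every $A$-part $\sigma$ of that copy other than the part along which the copy was itself glued. The part $\sigma$ corresponds to one $A$-part of $B_{j-1}$. For each *other* $A$-part $\sigma'$ of $B_{j-1}$, glue on a fresh copy, of generation $a+1$, by identifying its $\sigma'$ with $\sigma$.

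A fresh copy shares exactly $w-j$ symbols with the earlier copies, namely those of its glued part. This has two consequences in $B_j$.

**(a)** If $|A|>w-j$, every cell of $\pi_A$ is a cell of a single copy.

**(b)** If $|A|=w-j$, the $\pi_A$-cell of a row of generation at most $r$ contains exactly one copy of each row of $B_{j-1}$. Generations within this cell differ by at most one.

To verify (b), let $\sigma$ be the row's $A$-part, and consider the earliest copy that has $\sigma$ as a part. Its generation is at most $r$, and it was not glued along $\sigma$. Every later copy that has $\sigma$ as a part was glued along $\sigma$, and hence to that earliest copy. Among all these copies, each $A$-part of $B_{j-1}$ plays the role of $\sigma$ exactly once. Since each row of $B_{j-1}$ has exactly one $A$-part, (b) follows.

Let $B=B_{w-1}$. For $b\in B$, let $b_j$ be the row of $B_j$ of which it is a copy. For $j\ge1$, let $\mathrm{gen}_j(b)$ be the generation of $b_j$ in $B_j$. Set $d(b)=3/2$ or $1/2$, according to whether $b_0$ is the first or second row of $B_0$. Then $Ed=1$. Let $b^+$ and $b^-$ be the two rows that have generation $0$ at every stage, labeled so that (i) holds.

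*Proof of (ii).* For $-1\le t\le r$, write $b\approx_tb'$ if there is $j\in\{0,\dots,w-1\}$ such that:

- $\mathrm{gen}_\ell(b)\le r-t$ and $\mathrm{gen}_\ell(b')\le r-t$ for all $\ell>j$; and
- either $j=0$ or $b_j=b'_j$.

Suppose $b\approx_tb'$ with $t\ge0$, and let $\emptyset\ne A\subsetneq W$. I claim that there is a bijection between their $\pi_A$-cells that preserves $d$ and matches rows related by $\approx_{t-1}$.

Put $\ell=w-|A|$. Apply (a) at all stages after $\ell$. It shows that the cell of $b$ lies within the copy of $B_\ell$ that contains $b$, and is a copy of the cell of $b_\ell$. The same holds for $b'$. There are two cases.

*Case 1: $\ell\le j$.* Then $b_j=b_j'$, and the two cells are copies of the same cell of $B_j$. Match rows that are copies of the same row of $B_j$. Their generations after stage $j$ are those of $b$ and $b'$, so the same $j$ witnesses $\approx_{t-1}$.

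*Case 2: $\ell>j$.* By (b), we can match rows that are copies of the same row of $B_{\ell-1}$. Their generations at stage $\ell$ are at most $r-t+1$. Their later generations are those of $b$ and $b'$. Hence $\ell-1$ witnesses $\approx_{t-1}$.

In both cases, matched rows are copies of the same row of $B_0$, so $d$ is preserved. This proves the claim.

We now show by induction on $t\le r$ that every function in $\mathcal A_t$ agrees on pairs related by $\approx_t$. For $t=0$, the generators $E_Ad$ agree because the bijection preserves $d$. For $t\ge1$, let $h\in\mathcal A_{t-1}$. The function $h=E_Wh$ agrees on such pairs, because $\approx_t$ implies $\approx_{t-1}$. The function $E_\emptyset h$ is constant. Every other $E_Ah$ agrees by the claim and the inductive hypothesis. Since $b^+\approx_rb^-$, with $j=0$, part (ii) follows.

*Proof of (iii).* Call a sheet *peelable* if, starting from any of its rows, the rows can be listed so that each has a symbol absent from all earlier rows. Clearly $B_0$ is peelable.

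Gluing two peelable sheets along a part $\sigma$ produces a peelable sheet. To see this, first list the sheet that contains the given starting row. Then list the other sheet, starting from a row that contains $\sigma$. This row has a new symbol, because $\sigma$ omits a variable. Every subsequent row has a symbol that is new within its own sheet. That symbol lies outside $\sigma$, and so it is new altogether.

Thus $B$ is peelable. Choose a new symbol from each row in such a listing. The indicator functions of these symbols form a triangular matrix with ones on the diagonal, so they span all functions on $B$. Each is $\pi_i$-measurable for some $i$. ∎

## Appendix II: Proof of Lemma 3

Let $\Gamma$ be a group generated by distinct nontrivial involutions, indexed by a finite set $Z$. For $\alpha\subseteq Z$, let $\Gamma[\alpha]$ be the subgroup generated by the involutions in $\alpha$. A *coset cycle* of length $\ell\ge2$ is a cyclic sequence $(\gamma_a,\alpha_a)_{a\in\mathbb Z_\ell}$ such that, for every $a$,
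$$\gamma_{a+1}\in\gamma_a\Gamma[\alpha_a]\qquad\text{and}\qquad\gamma_a\Gamma[\alpha_{a-1}\cap\alpha_a]\ \cap\ \gamma_{a+1}\Gamma[\alpha_a\cap\alpha_{a+1}]=\emptyset.$$

**Proposition 1 (Otto (2012); see also Otto (2020, Sections 3 and 5))** *Let $\Gamma^0$ be a finite group generated by distinct nontrivial involutions indexed by $Z$, and let $L\ge2$. There is a finite group $\Gamma$, generated in the same way, that has no coset cycles of length at most $L$ and maps onto $\Gamma^0$ by a homomorphism that respects the indexing of the generators.*

Such a group has two properties.

**(G1)** $\Gamma[\alpha]\cap\Gamma[\alpha']=\Gamma[\alpha\cap\alpha']$.

Indeed, if $\gamma$ belonged to the left side only, then $((1,\alpha),(\gamma,\alpha'))$ would be a coset cycle.

**(G2)** Let $(O_a)_{a\in\mathbb Z_\ell}$, $3\le\ell\le L$, be left cosets of subgroups $\Gamma[\alpha_a]$, such that consecutive cosets intersect. Then some three consecutive cosets have a common point.

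To see this, choose $\gamma_a\in O_{a-1}\cap O_a$. The first condition for a coset cycle holds, so the second must fail for some $a$. The two sets in that condition lie in $O_{a-1}\cap O_a$ and $O_a\cap O_{a+1}$, respectively.

Now take a system over $N$. For every nonempty $A$ and every pair of distinct states in one cell of $\pi_A$, introduce a generator with *label* $A$. It transposes these two states. It also transposes two auxiliary points of its own, which makes the generators distinct. Let $\Gamma^0$ be the resulting permutation group, and take $\Gamma$ from Proposition 1. Then $\Gamma$ acts on $B$ from the right.

For nonempty $A$, let $\Gamma_A$ be generated by the generators whose label contains $A$. Larger sets have finer partitions, so the orbits of $\Gamma_A$ on $B$ are exactly the cells of $\pi_A$. By (G1),
$$\Gamma_A\cap\Gamma_{A'}=\Gamma_{A\cup A'}.\tag{5}$$

Let $\Omega=B\times\Gamma$, and let $\beta$ be the first projection. The group acts freely on $\Omega$ by $(b,\gamma)\gamma'=(b\gamma',\gamma\gamma')$. Let $X_i$ be the partition of $\Omega$ into orbits of $\Gamma_{\{i\}}$. Any connected set of values in $H$ lies within one orbit of $\Gamma$. Identifying that orbit with $\Gamma$ turns the values into left cosets.

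*(i)* In a cycle of $H$ of length between $4$ and $L$, some three consecutive values have a common point, by (G2). The first and third give a chord.

*(ii)* I show by induction on $|A|$ that the entries of an $A$-clique $x_A$ intersect in a coset of $\Gamma_A$. By (5), it suffices to show that the intersection is nonempty. This is immediate for $|A|\le2$. Otherwise, take distinct $i,j\in A$, and let $O$ be the intersection of the remaining entries. By the inductive hypothesis, $O$ is a coset of $\Gamma_{A\setminus\{i,j\}}$, and $O$, $x_i$, $x_j$ intersect pairwise. By (G2), they have a common point. Thus $\Omega_\sigma$ is an orbit of $\Gamma_A$, and $c_A=|\Gamma_A|$.

*(iii)* The map $\beta$ commutes with the action. It therefore sends an orbit of $\Gamma_A$ in $\Omega$ onto an orbit of $\Gamma_A$ in $B$, with fibers of equal size. ∎

## Appendix III: Proof of Lemma 4

I use two properties of weights.

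**(W1)** The weights of order $t$ on $A$-cliques form an algebra that contains the constants and grows with $t$. For $A\subseteq A'$, a weight of order $t$ on $A$-cliques is also one on $A'$-cliques.

Call two $A$-cliques *$t$-alike* if all weights of order $t$ agree on them. There are finitely many cliques, so by polynomial interpolation, every function that is constant on $t$-alike cliques is itself a weight of order $t$.

**(W2)** Let $j\notin A$. Summing a weight of order $t$ over the $(A\cup\{j\})$-cliques that extend a given $A$-clique yields a weight of order $t+1$ on $A$-cliques.

This is trivial for $A=\emptyset$. Otherwise, the sets $\Omega_{\sigma'}$ of the extensions $\sigma'$ of $\sigma$ partition $\Omega_\sigma$. By Lemma 3,
$$\sum_{\sigma'}h([\sigma'])=\frac{c_A}{c_{A\cup\{j\}}}\,(E_Ah)([\sigma]).$$

I also use the following result. A vertex is *simplicial* if its neighbors form a clique.

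**Proposition 2 (Farber and Jamison (1986))** *In a finite chordal graph, every vertex that is not simplicial lies on a chordless path between two simplicial vertices.*

*Local tables.* For a list of values $v$ and $s\ge1$, the *$s$-hull* of $v$ is the set of vertices on chordless paths of $H$ that have at most $s$ vertices and join entries of $v$. One-vertex paths count, so the hull contains the entries themselves.

Two lists $v,v'$ are *$(s,t)$-alike* if there is an isomorphism between the subgraphs induced on their $s$-hulls that:

- takes $v$ to $v'$;
- preserves the variable to which each value belongs; and
- takes every clique to a $t$-alike clique.

A function of lists is *$(s,t)$-local* if it agrees on $(s,t)$-alike lists.

If two lists are alike, then so are their corresponding sublists, for the same or smaller parameters. Hence locality persists when $s$ and $t$ increase, and any formula applied to $(s,t)$-local tables is $(s,t)$-local. The identity tables are $(1,0)$-local. So are the datasets: by (2) and (3), $p^S$ is a weight of order $0$ on $S$-cliques and is constant elsewhere.

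Summaries are handled by the following claim.

**Claim.** *Let $h(v,u)$ be $(s,t)$-local, with at most $T$ indices. Put $s'=T^2sn^s$, and suppose $L\ge s'$. Then $\sum_uh(v,u)$ is $(s',t+s')$-local.*

*Step 1: Every $s$-hull of a list with at most $T$ entries has at most $s'$ vertices.* Fix distinct vertices $a$ and $z$, and consider the chordless paths from $a$ to $z$ with at most $s$ vertices. I show that their second vertices form a clique.

Suppose two such paths have distinct, nonadjacent second vertices $y$ and $y'$. Remove $a$ from the union of the two paths, and take a shortest path from $y$ to $y'$ in the subgraph induced on the remaining vertices. The only neighbors of $a$ in this subgraph are $y$ and $y'$. Adding $a$ therefore produces a chordless cycle of length between $4$ and $2s\le L$, which contradicts Lemma 3(i).

A clique has at most $n$ vertices, so there are at most $n$ choices for the second vertex. The same bound applies at every later step of the path. Hence at most $n^s$ such paths join any two entries, and the bound on the hull follows.

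*Step 2: Patterns.* A *pattern* $P$ is a finite graph with the following additional data:

- an assignment of a variable to each vertex, such that adjacent vertices get different variables;
- a list of *roots*, which are vertices of $P$ (repetitions are allowed);
- for each clique of $P$, with variable set $A$, a weight on the $A$-cliques of $H$.

Consider the maps from $P$ to $H$ that preserve variables and edges and send the roots to $v$. The *score* of such a map is the product of the weights, evaluated at the images of the cliques. Let $\hom_P(v)$ be the total score of all these maps. Let $\mathrm{emb}_P(v)$ be the total score of the *embeddings*, namely the maps that are injective and also preserve non-edges.

Classify the maps by which vertices they identify and which pairs of image vertices are adjacent. This gives
$$\hom_P=\mathrm{emb}_P+\sum_{P'}\mathrm{emb}_{P'},\tag{6}$$
where each $P'$ has fewer vertices than $P$, or the same vertices and more edges. The weight of a clique of $P'$ is the product of the weights of the cliques of $P$ that map onto it. The order of the weights therefore does not increase.

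*Step 3: The function $h$ is a linear combination of functions $\mathrm{emb}_P$, where $P$ has at most $s'$ vertices and weights of order $t$.* Choose a representative $y$ of each $(s,t)$-alikeness class of arguments of $h$. Let $P_y$ be the graph induced on its $s$-hull, rooted at $y$. Give each clique of $P_y$ the indicator of its $t$-alikeness class as its weight. By Step 1, $P_y$ has at most $s'$ vertices.

Every vertex of $P_y$ lies on a chordless path between roots that has at most $s$ vertices. Hence an embedding rooted at a list $y'$ has its image inside the $s$-hull of $y'$. It follows that $\mathrm{emb}_{P_y}$ is $(s,t)$-local.

This function is positive on the class of $y$. It vanishes on every other class whose hulls are no larger, because an embedding with nonzero score would then be onto the hull, and would show that the lists are alike. When the classes are ordered by hull size, the functions $\mathrm{emb}_{P_y}$ thus form a triangular matrix with positive diagonal. They therefore span all $(s,t)$-local functions.

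*Step 4: Summation.* Summing $\mathrm{emb}_P(v,u)$ over $u$ merely deletes the last entry from the list of roots. It remains to prove the following statement:

> If $P$ has $j\le s'$ vertices and weights of order $t+s'-j$, then $\mathrm{emb}_P$ is $(s',t+s')$-local.

Use induction on $j$ and, for fixed $j$, on the number of non-edges. The pattern with no vertices gives a constant. Otherwise, there are three cases.

*Case 1: $P$ is not chordal.* Then $\mathrm{emb}_P=0$, by Lemma 3(i).

*Case 2: $P$ is chordal and all its simplicial vertices are roots.* By Proposition 2, every vertex lies on a chordless path between roots. All embeddings rooted at $v$ thus have their images in the $s'$-hull of $v$, and $\mathrm{emb}_P$ is $(s',t+s')$-local.

*Case 3: $P$ has a simplicial vertex $z$ that is not a root.* Let $C$ be the clique of its neighbors. By (W1), the product of the weights of all cliques that contain $z$ is a weight for the clique $C\cup\{z\}$. In $\hom_P$, sum first over the image of $z$. By (W2), the result is a weight for $C$, of order higher by one. Thus $\hom_P=\hom_Q$, where $Q$ has $j-1$ vertices and weights of order $t+s'-(j-1)$. Expand both sides by (6). This expresses $\mathrm{emb}_P$ as a linear combination of functions covered by the inductive hypothesis.

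This proves the Claim.

*Completing the proof.* Let $h'$ be an $(s,t)$-local table. Apply the Claim to $\mathbf 1[h'(v,u)=a]$, for each real number $a$. It shows that the multiset $\{\!\{h'(v,u):u\in X_i\}\!\}$ is the same for $(s',t+s')$-alike lists $v$. Hence every summary of $h'$ is $(s',t+s')$-local.

Define $s_0=1$, $t_0=0$, $s_{a+1}=T^2s_an^{s_a}$ and $t_{a+1}=t_a+s_{a+1}$. Let $r=t_T$ and $L_0=s_T$. By induction along the steps that produce it, every table of complexity at most $T$ is $(s_T,r)$-local.

Finally, a clique is its own hull. By (W1), two $r$-alike $A$-cliques are therefore $(s_T,r)$-alike. The restriction of the table to $A$-cliques is thus constant on $r$-alike cliques, and so it is a weight of order $r$. ∎
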